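# Weisfeiler and Leman Need a Fourth Node: Where Set-Based Graph Neural Networks Reach the 3-WL

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-dimensional graph neural networks ($k$-GNNs) of Morris et al. pass messages between unordered sets of nodes, whereas the $k$-dimensional Weisfeiler-Leman algorithm ($k$-WL) colors ordered tuples. We determine the cost of this simplification at the first level above color refinement, the $3$-WL. We construct two graphs that the $3$-WL distinguishes but no set-based network of order three does, whatever its depth, width and weights. This covers the global, local and hierarchical variants, including the 1-2-3-GNN, and refutes a conjecture of Zhao et al. We then show that the example is optimal. After four isolated dummy nodes are added to the input, $4$-GNNs can distinguish every pair of graphs that the $3$-WL distinguishes. The proof shows that every equitable coloring of the sets of at most four nodes restricts, on pairs, to the symmetrization of a coherent configuration.

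## 1 Introduction

The expressive power of graph neural networks (GNNs) is usually measured against the Weisfeiler-Leman hierarchy. Message passing between nodes matches the $1$-WL (Morris et al. 2019; Xu et al. 2019). The next distinct level is the $3$-WL, which has become the usual target for stronger architectures.

Morris et al. (2019) introduced $k$-GNNs to climb this hierarchy. To save memory, a $k$-GNN stores one feature for each $k$-element set of nodes. Their Propositions 3 and 4 show that it matches a *set-based* $k$-WL, and their experiments use a local, hierarchical network of order three, the 1-2-3-GNN.

Whether these results extend to the ordinary $k$-WL is not obvious. A set has no order, but its elements can often be told apart by their surroundings, and a deep network might recover the order in this way. Zhao et al. (2022) conjectured that nothing is lost once smaller sets or multisets are allowed.

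**Present Work.** We show that order three is not enough. The obstruction is a form of handedness. Three parts of a graph may each give a direction to the same pair of nodes. The $3$-WL can test whether these directions agree, while a network on triples forgets one direction before it reads the next. For the global architecture this gives an example on 27 nodes. The local architecture can carry a direction along the edges of the graph, and a larger construction is needed to prevent this.

We then show that order four is enough, on all graphs. A triple with three differently colored pairs remembers the direction of each of its pairs, and a fourth node lets it pass this information to other triples. Some directions may remain invisible. An algebraic argument shows that the $3$-WL never needs them.

**Key Contributions.**

1. We construct connected unlabeled graphs that the $3$-WL distinguishes but no network of order three does. In particular, the 1-2-3-GNN and the $3$-WL are incomparable.
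2. We prove that $4$-GNNs with dummy nodes are strictly more powerful than the $3$-WL. The lower bound also allows dummy nodes, so four is the exact threshold.
3. We obtain the same threshold for the set hierarchy of Zhao et al., and disprove their multiset conjecture at $k=3$.

## 2 Related Work

Set-based refinement was used for graph kernels by Morris, Kersting, and Mutzel (2017). Later networks reach the $k$-WL by returning to ordered tuples (Maron et al. 2019; Morris, Rattan, and Mutzel 2020). The latter paper describes the set-based approach as weaker. The recent survey of Kuusisto and Lutz (2026) points out that the logical characterization of the $k$-WL refers to tuples. In experiments, Yang (2026) reports that a $3$-GNN separates 207 of the 400 BREC pairs, compared with 270 for the $3$-WL (Wang and Zhang 2024). Such experiments do not bound networks of arbitrary size.

The closest work is that of Zhao et al. (2022). They define $k$-MultisetWL on multisets and $k(\le)$-SetWL on sets of size at most $k$. They prove that both are bounded by the $k$-WL, and that $k$-MultisetWL distinguishes some graphs that the $(k-1)$-WL does not. They conjecture that $k$-MultisetWL matches the $k$-WL and that $k(\le)$-SetWL matches $k$-MultisetWL. We know of no published counterexample, and of no earlier proof that sets of any fixed size subsume the $3$-WL on all graphs.

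Refining unordered pairs by counting triples is the symmetrized stabilization behind *Jordan schemes* (Bailey 2004). Muzychuk, Reichard, and Klin (2022) answered a question of Cameron by constructing Jordan schemes that are not symmetrizations of coherent configurations. Our small example uses sign changes over $\mathbb F_3$, as one of their constructions does. The large example also uses the parity idea of Cai, Fürer, and Immerman (1992). Our positive result is analogous to the theorem of Cohn (1954) that symmetrized products of at most four factors generate all symmetric elements of a free algebra. It is also close in spirit to the reconstruction of binary relations from small restrictions (Lopez 1978). We use neither theorem.

## 3 Preliminaries

### Notation and Background

Graphs are finite, simple and undirected, and may have node labels. We write $[V]^k$ for the $k$-element subsets of $V$, write $s+v$ and $s-v$ for adding and removing a node, and use $\{\!\{\dots\}\!\}$ for multisets.

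We always compare two graphs $G$ and $H$. A *set* is a subset of $V(G)$ or of $V(H)$, and there are two empty sets $\emptyset_G$ and $\emptyset_H$. A color *determines* a quantity if the quantity is the same for all objects of that color, across both graphs.

### Weisfeiler-Leman Algorithm

We number the $k$-WL as Morris et al. (2019) do. The following are equivalent (Cai, Fürer, and Immerman 1992; Grohe 2021):

- The $3$-WL distinguishes $G$ and $H$.
- A sentence of three-variable first-order logic with counting quantifiers distinguishes them.
- The folklore $2$-WL distinguishes them. This algorithm starts from the atomic types of ordered pairs and repeatedly refines $c(u,v)$ by $\{\!\{(c(u,w),c(w,v)) \mid w\}\!\}$.

For a set $s$, let $N(s)$ consist of the sets $s-v+w$ with $v\in s$ and $w\notin s$. The *local neighborhood* $N_L(s)$ consists of those for which $vw$ is an edge, and $N_G(s)=N(s)\setminus N_L(s)$. The *set-based $k$-WL* colors each $k$-set by the isomorphism type of its induced subgraph, and refines by the multiset of colors on $N(s)$.

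A coloring $\chi$ of the sets of size at most $k$ is *$k$-equitable* if $\chi(\emptyset_G)=\chi(\emptyset_H)$ and $\chi(s)$ determines

1. the isomorphism type of the labeled subgraph induced by $s$,
2. the multiset $\{\!\{\chi(s-v)\mid v\in s\}\!\}$, and
3. if $|s|<k$, the multiset $\{\!\{\chi(s+v)\mid v\notin s\}\!\}$.

It is *strongly $k$-equitable* if $\chi(s)$ also determines $\{\!\{\chi(t)\mid t\in N_L(s)\}\!\}$. The algorithm $k(\le)$-SetWL fails to distinguish $G$ and $H$ exactly when a $k$-equitable coloring exists.

### Graph Neural Networks

A *network of order $k$* is a stack of layers on sets of size at most $k$. The new feature of $s$ is an arbitrary function of its old feature, its isomorphism type, and the multisets of features on $N(s)$, on $N_L(s)$, on $N_G(s)$ and on the subsets of $s$ of each size. The network is *global* if it does not use $N_L$ or $N_G$. It *distinguishes* two graphs if their multisets of features differ in some layer.

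This definition contains the $k$-GNN, which is global, as well as the local $k$-GNN and the hierarchical variants. Theorem 2 of Morris et al. (2019) states that, for every labeled graph and number of rounds, some GNN induces the same node partition as the $1$-WL. Apply it to the disjoint union of the two graphs of $k$-sets. It follows that some $k$-GNN distinguishes $G$ and $H$ whenever the set-based $k$-WL does.

*Padding* adds $k$ isolated nodes with a common new label to each input graph.

**Lemma 1.**

(a) If $G$ and $H$ have a $k$-equitable coloring, no global network of order $k$ distinguishes them. If the coloring is strongly $k$-equitable, no network of order $k$ does.

(b) Both properties persist when the same isolated nodes are added to both graphs.

(c) If the set-based $k$-WL does not distinguish the padded graphs, then $G$ and $H$ have a $k$-equitable coloring.

## 4 Relationship Between 3-WL and 3-GNNs

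Our first result shows that the set-based $3$-WL cannot be replaced by the $3$-WL in Proposition 4 of Morris et al., for any of their architectures.

**Theorem 2.** There are connected unlabeled graphs $G$ and $H$ that the $3$-WL distinguishes and that have a strongly $3$-equitable coloring. They are not distinguished by any network of order three, with or without padding, nor by $3(\le)$-SetWL or $3$-MultisetWL.

The mechanism is visible in a small labeled example.

**Example 3.** Take the nine *cells* $z\in\mathbb F_3^3$ with $z_1+z_2+z_3=0$. For $i=1,2,3$ add an *arm* consisting of two copies $A_i,B_i$ of $\mathbb F_3$, each with its own label. Join $z$ to the node $z_i$ in both copies, and join $a\in A_i$ to $a+\tau_i\in B_i$. Let $G$ have $\tau=(1,1,1)$ and let $H$ have $\tau=(1,1,-1)$.

There is a path from $z$ through $A_i$ and then $B_i$ to $z'$ exactly when $z'_i-z_i=\tau_i$. In $G$ some ordered pair of cells has such paths for all three $i$, and in $H$ none does. Three variables express this. Nevertheless, these 27-node graphs have a $3$-equitable coloring, as we show in the appendix.

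### Shortcomings of Both Approaches

The set-based $3$-WL is bounded by the $3$-WL, but the local network is not. A triangle has another triangle in its local neighborhood exactly when it lies in a $4$-clique. Hence the local $3$-GNN can distinguish the $4\times4$ rook's graph from the Shrikhande graph. The $3$-WL cannot, since these graphs are strongly regular with equal parameters.

**Corollary 4.** The $3$-GNN is strictly less powerful than the $3$-WL. The local $3$-GNN and the 1-2-3-GNN are incomparable with the $3$-WL.

## 5 4-dimensional Graph Neural Networks

Our second result shows that no example like that of Theorem 2 exists for order four.

**Theorem 5.** Let $\chi$ be a $4$-equitable coloring of $G$ and $H$. Then there is a coloring of the ordered pairs that refines the atomic types, is stable under the folklore $2$-WL, and has $\chi$ as its symmetrization. That is, the diagonal classes are the node colors of $\chi$, and each color of unordered pairs gives either one symmetric class or two mutually transposed classes. In particular, the $3$-WL does not distinguish $G$ and $H$.

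Together with Lemma 1, Theorem 2 and the two strongly regular graphs above, this gives the threshold.

**Corollary 6.** The padded $4$-GNN is strictly more powerful than the $3$-WL. The smallest $k$ for which padded $k$-GNNs subsume the $3$-WL is four. The same holds for $k(\le)$-SetWL.

In particular, padded $4$-GNNs subsume every architecture bounded by the $3$-WL, such as node-based subgraph GNNs (Frasca et al. 2022).

## 6 Conclusion

Replacing tuples by sets costs exactly one node at the level of the $3$-WL. Local aggregation and hierarchical pooling do not avoid this cost.

Two questions remain open. Our positive result uses padding to represent sets with fewer than four nodes, and we do not know whether padding can be omitted. We also do not know whether sets of some bounded size subsume the $k$-WL on all graphs when $k\ge4$.

## References

- Bailey, R. A. 2004. *Association Schemes.* Cambridge University Press.
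- Cai, J.; Fürer, M.; and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.
- Cohn, P. M. 1954. On homomorphic images of special Jordan algebras. *Canadian J. Math.* 6.
- Frasca, F.; Bevilacqua, B.; Bronstein, M.; and Maron, H. 2022. Understanding and extending subgraph GNNs by rethinking their symmetries. *NeurIPS*.
- Grohe, M. 2021. The logic of graph neural networks. *LICS*.
- Kuusisto, A., and Lutz, C. 2026. Where modal logic meets machine learning: Graph neural networks. arXiv:2612.02011.
- Lopez, G. 1978. L'indéformabilité des relations et multirelations binaires. *Z. Math. Logik Grundlag. Math.* 24.
- Maron, H.; Ben-Hamu, H.; Serviansky, H.; and Lipman, Y. 2019. Provably powerful graph networks. *NeurIPS*.
- Morris, C.; Kersting, K.; and Mutzel, P. 2017. Glocalized Weisfeiler-Lehman graph kernels. *ICDM*.
- Morris, C.; Rattan, G.; and Mutzel, P. 2020. Weisfeiler and Leman go sparse. *NeurIPS*.
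- Morris, C.; Ritzert, M.; Fey, M.; Hamilton, W. L.; Lenssen, J. E.; Rattan, G.; and Grohe, M. 2019. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*.
- Muzychuk, M.; Reichard, S.; and Klin, M. 2022. Jordan schemes. *Israel J. Math.* 249.
- Wang, Y., and Zhang, M. 2024. An empirical study of realized GNN expressiveness. *ICML*.
- Xu, K.; Hu, W.; Leskovec, J.; and Jegelka, S. 2019. How powerful are graph neural networks? *ICLR*.
- Yang, F. 2026. On the expressive power of implicit line-graph higher-order Weisfeiler-Leman. arXiv:2609.16412.
- Zhao, L.; Härtel, L.; Shah, N.; and Akoglu, L. 2022. A practical, progressively-expressive GNN. *NeurIPS*.

# Appendix

We prove Lemma 1, then Theorem 2 together with Example 3, and finally Theorem 5.

## Proof of Lemma 1

(a) Counting chains that start at the empty set shows that each color has equally many sets in $G$ and in $H$. The multiset of colors on $N(s)$ is the union, over $v\in s$, of the colors of the one-node extensions of $s-v$, with $|s|$ copies of $\chi(s)$ removed. It is therefore determined by $\chi(s)$. So are the multisets of colors of subsets of $s$. In the strong case the multiset on $N_L(s)$ is determined, and hence so is the one on $N_G(s)$. By induction on the layers, $\chi(s)$ determines every feature of $s$.

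(b) For a set $d$ of new nodes, color $s\cup d$ by $(\chi(s),d)$.

(c) Complete $s$ to a $k$-set with dummy nodes, and let $\chi(s)$ be the stable color of this $k$-set. This is well defined because automorphisms permute the dummy nodes arbitrarily. A color determines the number of dummy nodes. The neighbors with one more dummy node contribute $|s|$ copies of each $\chi(s-v)$. Those with one fewer contribute $k-|s|$ copies of each $\chi(s+v)$. Equal histograms give $\chi(\emptyset_G)=\chi(\emptyset_H)$. ∎

## Proof of Theorem 2

We first construct labeled graphs and remove the labels at the end.

### The graphs

Number the three partitions of $\{1,2,3,4\}$ into two pairs by $\mathbb F_3$. The *value* $\operatorname{val}(p)$ of a pair $p$ is the number of its partition. We use the following facts about $S_4$.

- A permutation $g$ acts on values by $x\mapsto\operatorname{sgn}(g)\,x+c$ for some $c$.
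- Each of the six affine maps is induced by a coset of the Klein four-group. This group is transitive on the points and on the two pairs of each value.
- Any two points are fixed by a common transposition, and so are any point and any pair.

For $\tau\in\{\pm1\}^3$, the graph $X(\tau)$ has the following classes of nodes, each with its own label. The index $i\in\{1,2,3\}$ denotes an *arm* and $\ell\in\{1,2,3\}$ a *strand*.

- *Inner points* $P_{i\ell}$ and *outer points* $R_{i\ell}$. Each class is a copy of $\{1,2,3,4\}$.
- *Centers.* These are the families $z=(z_{i\ell})$ with $z_{i\ell}\in[P_{i\ell}]^2$ and $\sum_i\operatorname{val}(z_{i\ell})=0$ for every $\ell$. A center is adjacent to the points of its nine pairs.
- *Links* $L_{i\ell}$. These are the elements of $[P_{i\ell}]^2\times[R_{i\ell}]^2$ whose two pairs have equal values. A link is adjacent to its four points.
- *Pointers* $A_{i\ell}$ and $B_{i\ell}$. Each class is a copy of $[R_{i\ell}]^2$. A pointer is adjacent to its two points.
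- *Frames* $Y_i$. These are the families $(a_\ell,b_\ell)_\ell$ with $a_\ell\in A_{i\ell}$, $b_\ell\in B_{i\ell}$ and $\prod_\ell(\operatorname{val}b_\ell-\operatorname{val}a_\ell)=\tau_i$ in $\mathbb F_3$. A frame is adjacent to its six pointers.

*Arm $i$* consists of the pointers and frames with index $i$. All other nodes form the *core*. The only edges leaving an arm go to its outer points. Put $G=X(1,1,1)$ and $H=X(1,1,-1)$.

**Lemma 7.** The $3$-WL distinguishes $G$ and $H$.

*Proof.* Let $z$ be a center and $a$ a pointer with index $i\ell$. Then $\operatorname{val}z_{i\ell}=\operatorname{val}a$ exactly when some link in $L_{i\ell}$ has two common neighbors with $z$ and two with $a$. Binary relations definable with three variables and counting are closed under intersection and composition. We can therefore define the relation $\Phi_i(z,z')$ saying that some frame in $Y_i$ has $A$-pointers with the values of $z$ and $B$-pointers with the values of $z'$.

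With $\delta_{i\ell}=\operatorname{val}z'_{i\ell}-\operatorname{val}z_{i\ell}$, this relation says that $\prod_\ell\delta_{i\ell}=\tau_i$. Three nonzero elements of $\mathbb F_3$ sum to zero exactly when they are equal. Thus $\exists z\exists z'\,(\Phi_1\wedge\Phi_2\wedge\Phi_3)$ holds exactly when $\tau_1=\tau_2=\tau_3$. ∎

### Symmetries

A *core map* is specified strand by strand. Choose a slope $\varepsilon_\ell=\pm1$, offsets with $c_{1\ell}+c_{2\ell}+c_{3\ell}=0$, and permutations of $P_{i\ell}$ and $R_{i\ell}$ that both induce $x\mapsto\varepsilon_\ell x+c_{i\ell}$. This defines an automorphism of the core. It is *odd* if $\varepsilon_1\varepsilon_2\varepsilon_3=-1$.

An *$i$-map* from $X(\tau)$ to $X(\tau')$ is a triple of permutations of $R_{i1},R_{i2},R_{i3}$ whose signs multiply to $\tau_i\tau'_i$. It induces an isomorphism between the $i$-th arms together with their outer points.

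The *$i$-trace* of a core node is defined as follows. For a center it is $(\operatorname{val}z_{i\ell})_\ell$. For a link in $L_{i\ell}$ it is the pair of outer points. For a point of $R_{i\ell}$ it is the point itself. Otherwise it is empty. Given $i$-maps $h_i$ for $i\in I$, two core nodes *correspond* if they have the same label and each $h_i$ takes the $i$-trace of the first to that of the second.

**Lemma 8.**

(a) Let $s$ be a subset of the core with at most two nodes, or with three nodes including an outer point. Then some odd core map takes $s$ to itself.

For the other two parts, fix an $i$-map $h_i$ and a $j$-map $h_j$ with $i\ne j$, and let $p,p'$ be corresponding core nodes.

(b) For every $q\in R_{j\ell}$, some core map extends $h_i$ and takes $p$ to $p'$ and $q$ to $h_j(q)$.

(c) There is a bijection of the core that takes every node to a corresponding node. There is also such a bijection from the core neighbors of $p$ to those of $p'$.

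*Proof.* (a) Suppose $s$ has at most one center. Then some strand involves at most one node of $s$, where a center involves all strands. On this strand, the maps of slope $1$ are transitive on each class and on the possible components of a center. Hence some map of slope $-1$ fixes the node. Use the identity on the other strands.

Otherwise $s$ has exactly two centers $z,z'$. Any two pairs are exchanged by an odd permutation: a transposition if they intersect, and a $4$-cycle if they are disjoint. Exchange $z_{i\ell}$ and $z'_{i\ell}$ in this way for all $i,\ell$. All three slopes are $-1$, and the offsets $\operatorname{val}z_{i\ell}+\operatorname{val}z'_{i\ell}$ sum to zero over $i$. If $s$ has an outer point, choose the permutation of its class, within the required coset, so as to fix it.

(b) On each strand, $h_i$ prescribes the slope and one offset, and one of the other two offsets is free. Use it to match a value of $p$ outside index $i$, if $p$ has one. For a center, the third value then matches by the sum condition. Now choose permutations within their cosets to take $p$ to $p'$. Unless $p\in L_{j\ell}\cup R_{j\ell}$, the permutation of $R_{j\ell}$ is still free within its coset and can take $q$ to $h_j(q)$.

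In the remaining case, start from the permutation that $h_j$ induces on $R_{j\ell}$. If its sign is wrong, compose it with a transposition fixing $q$ and the trace of $p$. Let the result determine the free offset, and choose the other permutations as before.

(c) Within a class, all combinations of $i$-trace and $j$-trace occur equally often. For centers, the two traces are arbitrary and determine all nine values, so each combination occurs $2^9$ times. This gives the first bijection. For the second, there are four cases.

- The core neighbors of a center are two inner points from each class, and these have empty traces.
- An inner point lies in one pair of each value. It therefore has $2^8$ adjacent centers for each combination of traces, and one adjacent link for each pair of outer points with its index.
- A link is adjacent to two inner points and to the points of its outer pair.
- An outer point is adjacent to two links for each outer pair containing it.

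In each case the multiset of labels and traces is transformed as required. ∎

### The equitable coloring

Let $s$ have at most three nodes, and let $I$ be the set of arms that it meets. Let $s'$ be a set in the same or the other graph. We write $s\sim s'$ in the following cases.

- **Type 1:** $|I|\le1$, and $s$ is taken to $s'$ by a core map $\psi$ that restricts to an $i$-map for $i\in I$.
- **Type 2:** $|I|\ge2$, and there are $i$-maps $h_i$ for $i\in I$ that take the arm nodes of $s$ onto those of $s'$. Moreover, either neither set has a core node, or each has one and these correspond.

This is an equivalence relation. It relates the two empty sets and preserves labeled induced subgraphs. Call the passage from $s$ to a member of $N_L(s)$ a *slide*. Given $s\sim s'$, we match the deletions, additions and slides of $s$ bijectively with those of $s'$ so that the results are equivalent.

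*Type 1.* The map $\psi$ matches all moves except additions and slides into an arm $j\notin I$. We treat each such $j$ separately. If there is such a move, then $|s|\le2$ or $s$ contains an outer point.

If $I=\emptyset$, Lemma 8(a) lets us change the parity of $\psi$ while keeping $\psi(s)=s'$. We may thus assume that $\psi$ restricts to a $j$-map, and use it to match the moves into arm $j$.

If $I=\{i\}$, then $s$ has at most one core node, or two including an outer point. On some strand, the $j$-traces of these nodes involve at most one value, pair or point, and a transposition fixes it. Hence some $j$-map $h_j$ agrees with $\psi$ on these traces. Match the moves into arm $j$ by $h_j$. The results are equivalent of type 2.

*Type 2.* A deletion gives an equivalence of type 2 if two arms remain occupied. Otherwise it gives one of type 1 by Lemma 8(b). Here and below, $p$ or $q$ is chosen arbitrarily when it is not needed.

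Additions occur only if $|s|=2$, so that $s$ has no core node. Match core nodes by Lemma 8(c), nodes of occupied arms by the maps $h_i$, and nodes of the third arm $j$ by any $j$-map.

Slides are matched as follows.

- For a slide inside the core, use Lemma 8(c). There is no other core node to obstruct it.
- For a slide inside arm $j$, or from an outer point into arm $j$, use $h_j$. If $j\notin I$, use any $j$-map that takes the outer point to its counterpart.
- For a slide from arm $j$ to an outer point $q$, use $h_j$. If two arms remain occupied, then $q$ is the only core node and the results are equivalent of type 2. Otherwise Lemma 8(b) gives an equivalence of type 1.

Hence the classes of $\sim$ form a strongly $3$-equitable coloring.

### Unlabeled graphs and multisets

For each class, add a marker adjacent to all its nodes. Attach enough leaves that every marker has a unique degree, using the same numbers in both graphs. The graphs are connected, and the labels are now definable with two variables and counting, so Lemma 7 holds without them.

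Put each marker and its leaves in the core or arm containing its class. Treat each new node as a class of its own, fixed by all maps and with empty traces. Lemma 8 still holds, since the neighbors of a marker are matched by the first bijection in (c). The rest of the argument is unchanged. Lemma 1 now gives the claims about networks.

The algorithm $3$-MultisetWL refines a multiset by the colors of the extensions of its two-element submultisets. Extend $\chi$ by coloring $\{\!\{u,u,v\}\!\}$ with $(\chi(\{u\}),\chi(\{u,v\}))$ and $\{\!\{u,u,u\}\!\}$ with $\chi(\{u\})$. The colors of the extensions of $\{\!\{u,v\}\!\}$ are determined by $\chi(\{u,v\})$, also when $u=v$. So this coloring is stable, and it has the same histogram on both graphs. ∎

**Verification of Example 3.** Let the core be the nine cells. Core maps are $z\mapsto\pm z+c$ with $c$ a cell, $i$-maps are affine maps of slope $\tau_i\tau'_i$, and the $i$-trace of $z$ is $z_i$. The odd map $x\mapsto z+z'-x$ preserves $\{z,z'\}$. An $i$-map extends to a core map between any two cells with corresponding $i$-traces. Two traces are independent and determine a cell. These facts replace Lemma 8 in the argument for deletions and additions, so $\sim$ is $3$-equitable. ∎

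## Proof of Theorem 5

By Lemma 1(b), we may add two isolated nodes with distinct new labels and assume that there are at least three node colors. The coloring constructed below determines the colors of both nodes of a pair, so it remains stable when restricted to the original nodes.

We abbreviate sets as $uv$ and $uvw$. An *$e$-pair* is a pair of color $e$, whether or not it is an edge. A triple is *scalene*, *isosceles* or *equilateral* if its pairs have three, two or one distinct colors. An isosceles triple has an *apex*, two *legs* and a *base*.

### Four-sets

A four-set has three perfect matchings. Call it *generic* if at least two of them are not monochromatic. An *isomorphism* of four-sets is a bijection that preserves the colors of pairs and triples.

**Lemma 9.** Let $T,T'$ be triples of the same color. There is a bijection $Q\mapsto Q'$ between the four-sets containing $T$ and those containing $T'$. For each $Q$ there is a bijection $\pi:Q\to Q'$ that takes $T$ to $T'$ and preserves the colors of triples.

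If $Q$ is generic, then $\pi$ is an isomorphism. If exactly two matchings are monochromatic, then $\pi$ is an isomorphism or it exchanges the colors of these two matchings and preserves the other pair colors.

*Proof.* By equitability we can arrange $\chi(Q)=\chi(Q')$. Match the triples of $Q$ and $Q'$ by color, with $T$ matched to $T'$. Identifying each triple with the node it omits gives $\pi$.

For a color $r$, put $\delta(xy)=[\chi(xy)=r]-[\chi(\pi(xy))=r]$. This sums to zero on every triple. Add the equations of the two triples containing a pair and subtract the other two. This shows that $\delta$ is equal on opposite pairs. So if a pair changes color, its matching is monochromatic both before and after. A triple meets each matching once and keeps its multiset of pair colors. Hence $\pi$ can only permute the colors of monochromatic matchings. ∎

The same proof shows that every four-set with the color of a generic four-set is isomorphic to it.

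A third node $w$ is a *witness* for $(u,v)$ if $\chi(uw)\ne\chi(vw)$. Its *type* is $\theta=(\chi(uw),\chi(vw),\chi(uvw))$. Let $\bar\theta$ be $\theta$ with the first two entries exchanged. Let $n_\theta(u,v)$ count the witnesses of type $\theta$, and let $n(u,v)$ be the vector of these counts.

**Lemma 10.** Fix a type $\theta$ and colors $e,p,q$ with $p\ne q$. For a triple $T$, sum $n_\theta(u,v)$ over the orderings $(u,v,x)$ of $T$ with $\chi(uv)=e$, $\chi(ux)=p$ and $\chi(vx)=q$. This sum is determined by $\chi(T)$.

*Proof.* Write $\theta=(r,s,\kappa)$. The sum $n_\theta+n_{\bar\theta}$ is constant on $e$-pairs, because it is zero or counts the triples of color $\kappa$ containing the pair. It therefore suffices to treat one of $\theta$ and $\bar\theta$. Since $p\ne q$ and $r\ne s$, we may assume $r\ne q$ and $s\ne p$.

The contribution of $w=x$ is determined by $\chi(T)$. For any other counted witness $w$, neither $\{uw,vx\}$ nor $\{vw,ux\}$ is monochromatic. So $T+w$ is generic, and Lemma 9 applies. ∎

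### Orienting the pairs

Call a pair color *tame* if it occurs in a scalene triple. For a tame color $e$, fix the type $\theta_e$ of a witness that forms a scalene triple with an $e$-pair. Every $e$-pair has an ordering with a witness of this type. By Lemma 10, all these ordered pairs have the same vector $n^e$.

If $n^e_\theta\ne n^e_{\bar\theta}$ for some $\theta$, call $e$ *oriented*. Each $e$-pair then has exactly one ordering $(u,v)$ with $n(u,v)=n^e$. Write $u\to v$, and put $F(u,v)=1$ and $F(v,u)=-1$. On all other colors put $F=0$. Define

$$c(u,v)=(\chi(uv),F(u,v)),\qquad c(u,u)=\chi(u).$$

**Lemma 11.**

(a) For tame colors, $c(u,v)$ determines $n(u,v)$.

(b) If $uvx$ is scalene, the type of $x$ determines $F(u,v)$.

(c) If $uvx$ is isosceles with apex $u$, its color determines $F(u,v)+F(u,x)$.

(d) If an equilateral triple has oriented pairs, its color determines whether it is cyclic.

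(e) The color $c(u,v)$ determines $\chi(u)$, and $\chi(u)$ determines the number of nodes $v$ with each value of $c(u,v)$.

*Proof.* Part (a) holds by construction. Part (b) is Lemma 10 with one ordering. For (c), let the legs have an oriented color $e$, and choose $\theta$ with $n^e_\theta\ne n^e_{\bar\theta}$. On $e$-pairs, $n_\theta$ is a nonconstant affine function of $F$. Apply Lemma 10, now with two orderings.

Say that an isomorphism of four-sets *reverses* a pair if it changes $F$ on it. Parts (b) and (c) give two rules.

- **(R1)** No pair of a scalene triple is reversed.
- **(R2)** If one leg of an isosceles triple is reversed, then so is the other, and exactly one leg points away from the apex.

For (d), let $T$ be transitive with source $u$, middle node $w$, sink $v$ and pair color $e$. Choose $x$ such that $uvx$ is scalene. Then $T+x$ is generic, so Lemma 9 gives an isomorphism taking $T$ to any triple $T'$ of its color. It does not reverse $uv$. Put $t=\chi(wx)$.

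- If $t\notin\{e,\chi(ux)\}$, then $uw$ is not reversed, by (R1).
- If $t=\chi(ux)$, then $vw$ is not reversed, by (R1).
- If $t=e$ and $uw$ were reversed, then (R2) applied twice would give $F(w,u)=-F(w,x)=F(w,v)$. This is impossible for the middle node.

So $T'$ has a source or a sink, and it is transitive.

For (e), a pair whose nodes have different colors is tame, since a node of a third color completes it to a scalene triple. The three pair colors of a triple determine the color of each of its nodes: the node colors of $uv$ and $ux$, minus those of $vx$, leave $\chi(u)$ twice. So the first claim follows from (a).

The second claim follows from equitability unless the color $e$ is oriented. In that case write $\theta_e=(p,q,\kappa)$. Let $m_{ep},m_{eq},m_{pq}$ count the triples of color $\kappa$ in which the two pairs at $u$ have the indicated colors. The sum of any two of these numbers counts chains $\{u\}\subset uv\subset T$ with prescribed colors. Thus $\chi(u)$ determines all three. Finally, $m_{ep}$ is $n^e_{\theta_e}$ times the number of $e$-pairs pointing away from $u$. ∎

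### Products

All matrices are block diagonal, with one block for $G$ and one for $H$. Let $S_r$ be the symmetric indicator matrix of the $r$-pairs, and let $F_r$ be the restriction of $F$ to them. Let $\mathcal J$ be spanned by the $S_r$ and the diagonal indicator matrices of the node colors. Put

$$\mathcal W=\mathcal J\oplus\operatorname{span}\{F_r\}.$$

This is the space of matrices that are constant on the classes of $c$, and $\mathcal J$ is its symmetric part.

By Lemma 11(e), $\mathcal W$ is closed under multiplication by its diagonal matrices and by the matrix with all-ones blocks. Hence

$$\sum_r S_rY\in\mathcal W\qquad\text{for all } Y\in\mathcal W. \tag{1}$$

Also, the diagonal of a product of two members of $\mathcal W$ is constant on node colors.

Call a matrix *$e$-good* if its entries on ordered $e$-pairs are determined by $c$. This property is preserved by transposition. A product of two members of $\mathcal W$ lies in $\mathcal W$ exactly when it is $e$-good for all $e$.

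**Lemma 12.**

(a) If $e,r,s$ are distinct, $X\in\{S_r,F_r\}$ and $Y\in\{S_s,F_s\}$, then $XY$ is $e$-good.

(b) For all $r,s$, the matrices $S_rS_s$, $S_rF_e$ and $F_rF_r$ are $e$-good.

*Proof.* (a) Each term of $(XY)(u,v)$ comes from a witness that forms a scalene triple with $uv$. Its value is determined by the type of the witness, by Lemma 11(b). The number of witnesses of each type is determined by Lemma 11(a).

(b) The matrix $S_rS_r$ counts triples with prescribed pair colors, so it is constant on $e$-pairs. Part (a) and (1) then give $S_eS_s$, and transposition gives $S_rS_e$.

For $S_rF_e$ we may assume that $e$ is oriented. If $r\ne e$, each term comes from a witness $w$ such that $uvw$ is isosceles with apex $v$. Apply Lemma 11(a) and (c). The case $r=e$ follows from (1).

For $r\ne e$, Lemma 11(c) shows that each term of $(F_rF_r)(u,v)$ is determined by the color of its triple. For an oriented color $e$, four times the number of cyclic equilateral triples on the $e$-pair $uv$ equals

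$$(S_eS_e+F_eF_e)(u,v)-F(u,v)\,(S_eF_e+F_eS_e)(u,v).$$

This number is constant by Lemma 11(d), so $F_eF_e$ is $e$-good. ∎

Write $[X]_e$ for the class of $X$ modulo $e$-good matrices, and put $\Delta_{es}=[S_sF_s]_e$. Then $\Delta_{ee}=0$. For $s\ne e$, (1) and Lemma 12(a) give $[S_eF_s]_e=-\Delta_{es}$. So if $A\in\mathcal J$ has coefficient $a_r$ on $S_r$, then

$$[AF_s]_e=(a_s-a_e)\,\Delta_{es}. \tag{2}$$

**Lemma 13.** For each $e$, at most two colors $s$ have $\Delta_{es}\ne0$.

*Proof.* **Suppose $e$ is tame**, with $\theta_e=(p,q,\kappa)$, and let $s\notin\{e,p,q\}$. We show that $(S_sF_s)(u,v)$ is the same for all ordered $e$-pairs having a witness $y$ of type $\theta_e$. The same argument applies to $\bar\theta_e$, and Lemma 11(a) then gives $\Delta_{es}=0$.

Apply Lemma 9 to $uvy$. Every $w$ with $\chi(uw)=\chi(vw)=s$ gives a generic four-set. Its isomorphism respects the roles of $u,v,y$, since $uvy$ is scalene. Suppose it reverses $wv$. Then it reverses $wu$ by (R2). By (R1), neither $uwy$ nor $vwy$ is scalene, so $\chi(wy)\in\{s,p\}\cap\{s,q\}=\{s\}$. Now (R2) makes the three signs $F(w,u),F(w,v),F(w,y)$ pairwise opposite, which is impossible. Thus every term of the sum is preserved.

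**Suppose $e$ is not tame.** This means:

$$\text{if }\chi(xy)=e\text{ and }\chi(zx)\ne e,\text{ then }\chi(zy)\in\{e,\chi(zx)\}. \tag{3}$$

Let $s$ be oriented. We show that triples with pair colors $(e,e,s)$ and $(s,s,e)$ cannot both occur. Then $S_eF_s$ or $S_sF_s$ vanishes on $e$-pairs, and $\Delta_{es}=0$.

Assume both occur. Call two nodes *$e$-neighbors* if they form an $e$-pair. Take a scalene triple $uwx$ with $\chi(uw)=s$. It has no $e$-pair. By (3), an $e$-neighbor of two of its nodes is an $e$-neighbor of the third.

By equitability, $u$ and $w$ have a common $e$-neighbor $z$, and there is a node $w'$ with $\chi(w'u)=\chi(w'z)=s$. Since $\chi(zx)=e$, we have $\chi(w'x)\in\{e,s\}$. The color $e$ would make $w'ux$ scalene, so $\chi(w'x)=s$.

Let $v$ be a common $e$-neighbor of $u$ and $w'$. By (3), $\chi(vx)\in\{e,\chi(ux)\}\cap\{e,s\}=\{e\}$. So $v$ is also an $e$-neighbor of $w$. On the other hand, $z$ is an $e$-neighbor of $u$ and $w$ but not of $w'$. Thus the $s$-pair $uw$ has more common $e$-neighbors than the $s$-pair $uw'$. This contradicts equitability. ∎

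**Lemma 14.** If $s\ne e$ and $\Delta_{es}=0$, then $F_eF_s$ is $e$-good.

*Proof.* We may assume that both colors are oriented. It suffices to show that $F_eF_s$ is constant on the $e$-pairs $(u,v)$ with $u\to v$. The opposite ordering follows by negating $F$ on the color $e$. Since $S_eF_s$ is $e$-good, we may treat either $(S_e+F_e)F_s$ or $(S_e-F_e)F_s$.

**Case 1: every scalene triple with an $s$-pair has an $e$-pair pointing away from that $s$-pair.**

Let $T$ have legs $w\to u\to v$ of color $e$ and a base of color $s$. We claim that $\chi(T)$ determines $F(w,v)$.

By the case assumption and equitability, there is a node $y$ such that $wuy$ is scalene and $\chi(wy)=s$. We have $\chi(vy)\ne s$, since otherwise $uvy$ would violate the case assumption. So $wvy$ is isosceles with apex $w$. The set $T+y$ is generic, because $\{uv,wy\}$ and $\{vw,uy\}$ are not monochromatic. An isomorphism reverses neither $wu$ nor $wy$, by (R1), and hence does not reverse $wv$, by (R2). This proves the claim.

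The entry $((S_e-F_e)F_s)(u,v)$ is twice the sum of $F(w,v)$ over these nodes $w$. They are witnesses, and their types identify them by Lemma 11(c). So the sum is constant by Lemma 11(a).

**Case 2: some scalene triple with an $s$-pair has no such $e$-pair.**

Name its nodes so that $\chi(vw)=s$ and $x$ has type $\theta=(a,b,\lambda)$ for $(v,w)$, with $a\ne e$. If $b=e$, then $x\to w$. By Lemma 11(a) and (b), there are a sign $\varepsilon$ and a number $m>0$ such that $n_\theta=m$ on ordered $s$-pairs with $F=\varepsilon$, and $n_\theta=0$ on the others.

A *configuration* is a tuple $(u,v,w,x)$ such that $u\to v$ and $u\to w$ have color $e$, $\chi(vw)=s$, and $x$ has type $\theta$ for $(v,w)$. For fixed $u\to v$, the number of possible nodes $w$, of either sign $F(v,w)$, is constant by Lemma 12(b). It therefore suffices to show that the number of configurations is constant. We split them according to $t=\chi(ux)$.

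*Configurations with $t\ne e$.* Here $uv$ is the only $e$-pair of $T=uvx$. It suffices to show that $\chi(T)$ determines the number of configurations with $\{u,v,x\}=T$. Apply Lemma 9. An isomorphism takes configurations to configurations, since (R2) forbids reversing $uv$ or $uw$.

The matching $\{uw,vx\}$ is not monochromatic. If $\pi$ is not an isomorphism, then $b=e$, $t=s$, and $\pi$ exchanges the colors of $\{uv,wx\}$ and $\{vw,ux\}$. The triple $\pi(uvw)$ then has apex $\pi(w)$, and Lemma 11(c) gives $\pi(w)\to\pi(v)$. But $\pi(vwx)$ has color $\lambda$, so its $e$-pair points towards its $s$-pair. This gives $\pi(v)\to\pi(w)$, a contradiction. So $\pi$ is an isomorphism whenever $Q$ carries a configuration, and by symmetry whenever $Q'$ does.

*Configurations with $t=e$.* The set $Q=uvwx$ is generic, and its four triples have different colors. Every four-set of color $\chi(Q)$ is isomorphic to $Q$ and carries exactly one configuration. Fix an $e$-pair. Let $m_{uv},m_{uw},m_{ux},m_{wx}$ count the four-sets of this color in which it occupies the indicated position, with $m_{wx}=0$ if $b\ne e$. Counting chains through each of the four triple colors determines

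$$m_{uv}+m_{uw},\qquad m_{uv}+m_{ux},\qquad m_{uw}+m_{ux}+m_{wx},\qquad m_{wx}.$$

These determine $m_{uv}$. Summing over the possible colors of $Q$ finishes the proof. ∎

### The coherent algebra

We now discard the orientations that cause a defect. Let

$$\mathcal W_0=\mathcal J\oplus\operatorname{span}\{F_s\mid \Delta_{es}=0\text{ for all }e\}.$$

Lemmas 12 and 14, equation (2) and transposition give

$$\mathcal W_0\mathcal W_0\subseteq\mathcal W. \tag{4}$$

If $X\in\mathcal W$ has coefficient $x_s$ on $F_s$, then (2) gives $[S_sX]_e=x_s\Delta_{es}$ for $e\ne s$. Therefore

$$X\in\mathcal W\ \text{ and }\ \mathcal JX\subseteq\mathcal W\quad\Longrightarrow\quad X\in\mathcal W_0. \tag{5}$$

**Lemma 15.** $\mathcal J\mathcal J\subseteq\mathcal W_0$.

*Proof.* For $A,B\in\mathcal J$ and an oriented color $s$, let $\lambda_s(A,B)$ be the coefficient of $F_s$ in $AB\in\mathcal W$. Since $BA=(AB)^{\mathsf T}$, this is an alternating bilinear form. The matrix $A^2\in\mathcal W$ is symmetric, so it lies in $\mathcal J$. Hence $A(AB)=A^2B\in\mathcal W$, and (2) gives

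$$\sum_s(a_s-a_e)\,\lambda_s(A,B)\,\Delta_{es}=0\qquad\text{for all }e.$$

Suppose $\Delta_{es}\ne0$. By Lemma 13, at most one other color $q$ has $\Delta_{eq}\ne0$. Let $U\subseteq\mathcal J$ be the hyperplane $a_q=a_e$, or let $U=\mathcal J$ if there is no such $q$. Then $(a_s-a_e)\lambda_s(A,B)=0$ for all $A\in U$ and $B\in\mathcal J$.

The linear form $a_s-a_e$ is not zero on $U$. Hence $\lambda_s(A,B)=0$ for all $A\in U$ and $B\in\mathcal J$. An alternating form whose radical has codimension at most one is zero. So $F_s$ occurs in no product $AB$. ∎

*Proof of Theorem 5.* Let $A,B\in\mathcal J$ and $Y\in\mathcal W_0$. By Lemma 15 and (4), $A(BY)=(AB)Y\in\mathcal W$. By (5), $BY\in\mathcal W_0$. Thus $\mathcal J\mathcal W_0\subseteq\mathcal W_0$.

Now let $X,Y\in\mathcal W_0$. Then $A(XY)=(AX)Y\in\mathcal W$ for all $A\in\mathcal J$, so (5) gives $XY\in\mathcal W_0$. Hence $\mathcal W_0$ is closed under matrix multiplication.

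The space $\mathcal W_0$ consists of the matrices that are constant on the classes of a coloring $c_0$, obtained from $c$ by forgetting the discarded orientations. Closure under multiplication says that $c_0$ is stable under the folklore $2$-WL, on both graphs at once. Multiplying by diagonal matrices shows that $c_0(u,v)$ determines $\chi(u)$ and $\chi(v)$. So $c_0$ refines the atomic types. By construction, its symmetrization is $\chi$.

Each color of $\chi$ occurs equally often in $G$ and $H$. A split color gives two classes of equal size in each graph. Therefore $c_0$ has the same histogram on both graphs. It refines every round of the folklore $2$-WL, so that algorithm, and with it the $3$-WL, does not distinguish $G$ and $H$. ∎
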